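\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\agp}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Rema}{Remark}[section]

\title{An Area Formula Gives the Exact Price of High-Probability Best-of-Both-Worlds in Combinatorial Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard best-of-both-worlds policies for combinatorial semi-bandits bound only the adversarial pseudo-regret. We determine exactly how much stochastic regret it costs to control the regret that is actually realized. Fix any action set, any loss distribution $\D$, and any unbounded nondecreasing $h(t)=\mathcal{O}(\log t)$. Among policies that suffer linear adversarial regret at time $t$ with probability at most $e^{-h(t)}$, the optimal stochastic regret is $(C(\D)+o(1))\sum_{t\le n}h(t)/t$. The constant $C(\D)$ solves a variant of the Graves--Lai program in which the height of a concave curve is replaced by the area under it. One policy attains the bound on all instances at once, with correlated arms and several optimal actions allowed. In particular, expected regret $\widetilde{\mathcal{O}}(\sqrt{nmd})$ against adaptive adversaries costs $\frac14C(\D)\log^2n$ in the stochastic setting, and exactly half as much when the horizon is known. For $m$-sets and matroids with independent arms, $C(\D)$ is an explicit sum over arms.
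\end{abstract}

\section{Introduction}
A combinatorial semi-bandit has $d$ arms and a family $\A\subset\{0,1\}^d$ of actions, each containing at most $m$ arms. In round $t$ the learner plays $A_t\in\A$, pays $\agp{A_t,\ell_t}$ for a loss vector $\ell_t\in[0,1]^d$, and sees $o_t=A_t\odot\ell_t$. The $m$-set problem allows every subset of size $m$, and $m=1$ gives the multi-armed bandit (MAB). The regret and the pseudo-regret are
\[
R_n:=\max_{a\in\A}\sum_{t=1}^n\agp{A_t-a,\ell_t},\qquad
\Reg_n:=\max_{a\in\A}\E\left[\sum_{t=1}^n\agp{A_t-a,\ell_t}\right].
\]

A Best-of-Both-Worlds (BOBW) policy should do well on both i.i.d.\ and adversarial losses without being told which it faces. For the pseudo-regret, \citet{zlw} obtained $\mathcal{O}(\log n)$ in the first case and the optimal $\mathcal{O}(\sqrt{nmd})$ in the second. \citet{zhan} showed that Follow-the-Perturbed-Leader (FTPL) nearly matches these rates on $m$-sets. \citet{chen} removed the remaining factors, and \citet{chenhonda} extended the result to matroids.

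A bound on the pseudo-regret lets large losses on some runs cancel against gains on others. It therefore gives little protection to a user who runs the policy once. The original formulation of \citet{bs} asked for a bound on $R_n$ itself, and their policy paid $\mathcal{O}(\log^2n)$ on stochastic instances. \citet{ac} proved that the exponent $2$ cannot be lowered. So control of $R_n$ has a price. For purely stochastic bandits, the theorems of \citet{lr} and \citet{gl} give the optimal regret on each instance. To our knowledge, no counterpart has been published for this problem, even with two arms.

\subsection{Contribution}
We prove such a counterpart for every action set and every distribution $\D$ on $[0,1]^d$. Suppose that linear regret at time $t$ may have probability at most $\delta_t$, where $\delta_t$ decreases to zero at most polynomially fast. Then the optimal stochastic regret is
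\[
(C(\D)+o(1))\sum_{t=1}^n\frac{\log(1/\delta_t)}{t},
\]
with $C(\D)$ given by Eq.~\eqref{C}. This describes the whole trade-off between $\log n$ and $\log^2n$. The lower bound holds even if the policy is told $\D$ and has to resist only oblivious adversaries. The upper bound is attained by one policy that does not know $\D$ and resists adaptive adversaries. As consequences, we obtain the exact price of near-minimax regret in expectation and with high probability, with and without a known horizon.

The proof has two main parts. First, the hardest alternative to $\D$ is a gradual drift, which lies most at the times when the learner samples least. Averaging over all time scales turns its information cost into an area. Second, by duality we convert that area into confidence bounds on cumulative losses that hold against every adversary and lose nothing to first order. An escalating audit makes their false alarms negligible.

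\subsection{Related Works}
\paragraph{BOBW}
For the pseudo-regret in MAB, optimal orders are achieved by Tsallis-INF \citep{zs} and by FTPL \citep{hit}. \citet{ith} came within a factor of about two of the variance-dependent stochastic lower bound, and \citet{dwz} gave a black-box reduction that works with a candidate optimal action. The closest works to ours are \citet{bs}, \citet{ac} and \citet{lee}. The last of these treats linear bandits, obtains the Graves--Lai constant times $\mathcal{O}(\log^2n)$, and shows that the second logarithm is needed. From these works we take three ideas: sampling apparently bad actions at a rate of order $\log(1/\delta)/t$, falling back on a robust policy when a test fails, and attacking a policy by changing the losses late in the game. The adaptive adversary that gives up once it is noticed follows \citet{ac}.

\paragraph{Asymptotic Optimality}
Exact stochastic constants are known for bounded losses \citep{ht}, structured models \citep{gl,cmp} and Bernoulli matroid semi-bandits \citep{tp}. We borrow from this literature the use of a dual form of the divergence \citep{ht}, plug-in allocations with forced exploration \citep{cmp}, and the change-of-measure inequality of \citet{gms}. \citet{fg} relate the expected regret to the tail of the regret within stochastic models.

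\section{Preliminaries}
This section fixes the notation, defines $C(\D)$ and describes the policy.

\subsection{The Problem Setting and Notation}
Let $K=|\A|$, $1\le m\le d$ and $v_n=\sqrt{nmd\log(ed/m)}$. We identify an action with its set of arms and assume that every arm lies in some action. An adaptive adversary chooses $\ell_t$ knowing the past but not the learner's randomization in round $t$. An oblivious adversary fixes all losses in advance.

In the stochastic setting the $\ell_t$ are i.i.d.\ with law $\D$, marginals $\D_i$ and mean $\nu$. Put
\[
\mu_\star=\min_{a\in\A}\agp{a,\nu},\qquad \Delta(a)=\agp{a,\nu}-\mu_\star,\qquad \A_\star=\{a:\Delta(a)=0\},\qquad \Delta_i=\min_{a\ni i}\Delta(a).
\]
The pseudo-regret is then $\Reg_n(\D)=\sum_{t\le n}\E[\Delta(A_t)]$. For $m$-sets, $\Delta_i$ is the usual gap from the $m$-th smallest mean. For a law $Q$ on $[0,1]^d$, we write $Q^b$ for the law of $b\odot\ell$ when $\ell\sim Q$.

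Fix $G>0$. A \emph{profile} is a nondecreasing function $h:[1,\infty)\to[0,\infty)$ with $h(t)\le G\log t$, and we set $H_n=\sum_{t=1}^nh(t)/t$. A policy is \emph{$h$-safe} against a class of adversaries if for every $\varepsilon>0$ there is $t_\varepsilon$ such that
\[
\P(R_t\ge\varepsilon t)\le e^{-h(t)}
\]
for all $t\ge t_\varepsilon$ and all adversaries in the class.

\subsection{The Area Formula}
Let $\Q=\{Q:Q^b=\D^b\text{ for all }b\in\A_\star\}$ be the set of laws that optimal actions cannot distinguish from $\D$. For $a\notin\A_\star$, positive rates $r=(r_b)_{b\notin\A_\star}$ and $\theta\ge0$, define
\[
\psi_{a,r}(\theta)=\min_{Q\in\Q}\left\{\sum_{b\notin\A_\star}r_b\KL(\D^b\|Q^b)+\theta\big(\E_Q\agp{a,\ell}-\mu_\star\big)\right\},
\qquad
\Area(\psi)=\int_0^\infty\psi(\theta)^+\frac{\dd\theta}{\theta}.
\]
Our constant is
\begin{equation}\label{C}
C(\D):=\inf\left\{\sum_{b\notin\A_\star}r_b\Delta(b)\;:\;\Area(\psi_{a,r})\ge1\text{ for all }a\notin\A_\star\right\}.
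\end{equation}
Replacing the area by the height $\sup_\theta\psi_{a,r}(\theta)$ gives the Lagrangian form of the Graves--Lai program for the model of all laws on $[0,1]^d$.

\subsection{The Policy}\label{policy}
Algorithm~\ref{alg} runs an adversarial base policy on a set $B$ of apparently optimal actions. Meanwhile it collects evidence that an action with the smallest true cumulative loss lies in $B$. The evidence is specified by a plan.

\begin{Def}
A \emph{plan} consists of a set $B\subseteq\A$, an action $b_0\in B$, positive rates $(r_b)_{b\in\A}$, an integer $W\ge2$, and, for each $a\notin B$, a number $\lambda_a>0$ and functions $c_a(s)$ and $\varphi_{a,b}(s,\cdot)$, $b\in\A$, of $s\in(0,1]$. These functions are constant in $s$ on each interval $((i-1)/W,i/W]$. Each $\varphi_{a,b}(s,\cdot)$ is a polynomial on $[0,1]^d$, equal to zero for $s\le1/W$. All numbers and coefficients are rational. For all $a\notin B$, $s\in(0,1]$ and $x\in[0,1]^d$, we require
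\begin{equation}\label{valid}
\frac1s\sum_{b\in\A}r_b\left(e^{\varphi_{a,b}(s,b\odot x)}-1\right)\le\lambda_a\big(\agp{a-b_0,x}-c_a(s)\big).
\end{equation}
Under $\D$, the plan has \emph{cost} $\sum_{b\notin B}r_b\Delta(b)$ and \emph{margins}
\[
V_a=\frac1{\lambda_a}\left(\int_0^1\sum_{b\in\A}r_b\,\E_\D[\varphi_{a,b}(s,b\odot\ell)]\frac{\dd s}{s}-1\right)+\int_0^1c_a(s)\dd s.
\]
\end{Def}
There are countably many plans, and we fix an enumeration. The \emph{size} of a plan is the maximum of its index, $W$, and all values of $r_b$, $1/\lambda_a$, $|c_a|$ and $|\varphi_{a,b}|$.

\paragraph{Schedule}
The parameters are a profile $h$ and a function $\omega(t)\to\infty$. Choose a nondecreasing $u(t)\to\infty$ whose values are powers of two, so slowly that $u(t^2)\le2u(t)$ and $u(t)^4\le\omega(t)\wedge\log t$ for large $t$. Let $T_1$ be a power of two that is sufficiently large in terms of $K$, $m$, $G$ and $u(\cdot)$ only. Define
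\[
u_j=u(T_j),\qquad \sigma_j=\log_2u_j,\qquad T_{j+1}=2^{u_j^3}\,T_j,\qquad \Lambda_j=h(T_{j+2})+u_j,
\]
and note that $T_{j+1}\le T_j^2$. \emph{Epoch} $j$ consists of the rounds in $[T_j,T_{j+1})$, and its \emph{warm-up} is $[T_j/u_j,T_j)$. \emph{Phase} $k$ is $[2^k,2^{k+1})$. Each phase of epoch $j$ is cut into $u_j$ equal \emph{blocks}, so the epoch has $u_j^4$ blocks. When $j$ is fixed we write $u,\sigma,\Lambda$.

Exploration is carried out by \emph{streams}, which request actions with probabilities determined by the past. One lottery per round grants at most one request, each with exactly its probability. Such a round is a \emph{probe} of the stream that made the request, and only that stream uses the observation. There are three kinds of stream.

\paragraph{Pilot}
In each round $t\ge\sqrt{T_1}$, the pilot requests every action with probability $u(t)^3/t$. It estimates $\E_\D[f(b\odot\ell)]$ by summing $f(o_t)$ over its probes of $b$ and dividing by the sum of $u(t)^3/t$ over its rounds so far. Just before the warm-up of epoch $j$, we form plug-in estimates of gaps, costs and margins. We consider the plans of size at most $\sigma$ with $B=\{b:\hat\Delta(b)\le1/\sigma\}$ and $\hat V_a\ge4/\sigma$ for all $a\notin B$. The epoch uses one of smallest estimated cost. If there is none, the epoch has no plan.

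\paragraph{Watch}
Throughout the warm-up and the epoch, the watch requests $b$ with probability $r_b\Lambda/t$. Let $S_a(\tau)$ be the sum of $\varphi_{a,A_t}(t/\tau,o_t)$ over its probes $t\le\tau$, and put
\[
Z_a(\tau)=\frac{\tau}{\lambda_a}\left(\frac{S_a(\tau)}{\Lambda}-1\right)+\sum_{t=1}^\tau c_a(t/\tau).
\]
The \emph{check} at time $\tau\ge T_j-1$ passes if $Z_a(\tau)\ge\tau/\sigma$ for all $a\notin B$. Only rounds $t>\tau/W\ge T_j/u$ contribute to $S_a(\tau)$, and the watch is active in all of them.

\paragraph{Audit}
An audit of an interval $I$ starts at level $z=0$. At level $z$ it takes the next $|I|/(u2^z)$ rounds of $I$ as a \emph{cell} $J$. In each round of $J$ it requests every action with probability $N_z/|J|$, where $N_z=u\Lambda2^z$. Let $\hat\mu_b$ be the total loss in these probes of $b$, divided by $N_z$. The cell passes if $\hat\mu_a-\hat\mu_{b_0}\ge3/\sigma$ for all $a\notin B$, and the level then stays the same. After a failure, the audit stops and raises the \emph{alarm} of epoch $j$ if $2^z\ge\log T_{j+1}$, and otherwise moves to level $z+1$. It ends when $I$ is exhausted.

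Every audited interval has a length divisible by $T_j/u$, so the cell lengths are integers and the cells tile $I$. An audited interval containing $t$ has length at least $t/(2u)$, and $u,\Lambda,2^z=\mathcal{O}(\log T_j)$. Each request in round $t$ therefore has probability at most $(\log t)^{\mathcal{O}(1)}/t$. At most five streams are active at once, so for large $T_1$ the total is at most $t^{-1/2}$.

\paragraph{Base Policy}
The remaining rounds are played by entropic mirror descent \citep{abl} with implicit exploration \citep{kocak,neu}, on a set $\mathcal{S}\subseteq\A$. Let $F(w)=\sum_i(w_i\log w_i-w_i)$, ignoring arms that occur in no action of $\mathcal{S}$. In phase $k$ let $\gamma=v_{2^k}/(d2^k)$. Starting from the minimizer of $F$ on $\operatorname{conv}(\mathcal{S})$, the base policy draws $A_t\in\mathcal{S}$ with mean $w_t$ and sets
\[
\hat\ell_{t,i}=\frac{A_{t,i}\ell_{t,i}}{w_{t,i}+\gamma},\qquad
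w_{t+1}=\operatorname*{arg\,min}_{w\in\operatorname{conv}(\mathcal{S})}\ \gamma\agp{w,\hat\ell_t}+D_F(w,w_t).
\]
It is left unchanged by probes. The interval between two restarts is a \emph{segment}, and each phase has at most two segments.

\begin{algorithm}[t]
\caption{Watch and audit}\label{alg}
\DontPrintSemicolon
\For{$t=1,2,\ldots$}{
If the warm-up of an epoch starts, select its plan. If there is one, start its watch and an audit of the warm-up.\;
Let $\mathcal{S}=B$ if $t$ lies in an epoch that has a plan and whose alarm has not been raised. Otherwise let $\mathcal{S}=\A$.\;
In the first case, if a block starts and the check at $t-1$ fails, start an audit of the block.\;
Restart the base policy on $\mathcal{S}$ if a phase starts or $\mathcal{S}$ has changed.\;
Draw the lottery. Play the granted request if there is one, and follow the base policy otherwise.\;
}
\end{algorithm}

\section{Main Results}
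Our main result holds for every action set.

\begin{Thm}\label{main}
Let $h$ be an unbounded profile. Every policy that is $h$-safe against oblivious adversaries satisfies $\liminf_n\Reg_n(\D)/H_n\ge C(\D)$ for every $\D$. Algorithm~\ref{alg} with $\omega(n)=\sqrt{H_n/\log n}$ is $h$-safe against adaptive adversaries and satisfies
\[
\lim_{n\to\infty}\frac{\Reg_n(\D)}{H_n}=C(\D)\qquad\text{for every }\D.
\]
\end{Thm}
\noindent
Since $H_n/\log n\to\infty$ for unbounded $h$, this is a special case of the next two theorems. They also allow the policy and the profile to depend on the horizon.

\begin{Thm}\label{lower}
Let $\pi_n$ be policies and $h_n$ profiles, and suppose that $H_n=\sum_{t\le n}h_n(t)/t$ satisfies $H_n/\log n\to\infty$. Assume one of the following.
\begin{enumerate}
\item[(T)] For every $\varepsilon>0$ there is $t_\varepsilon$ such that, whenever $t_\varepsilon\le t\le n$, the policy $\pi_n$ has $\P(R_t\ge\varepsilon t)\le e^{-h_n(t)}$ against all oblivious adversaries.
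\item[(E)] There is $c$ such that, whenever $t\le n$, we have $h_n(t)\le\frac12\log t$ and $\pi_n$ has $\E[R_t]\le cte^{-h_n(t)}$ against all adaptive adversaries.
\end{enumerate}
Then for every $\D$, the regret of $\pi_n$ satisfies $\liminf_n\Reg_n(\D)/H_n\ge C(\D)$.
\end{Thm}

\begin{Thm}\label{upper}
For every profile $h$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item It is $h$-safe against adaptive adversaries. Moreover, for every such adversary and every $n$,
\[
R_n\le32\,v_n(1+X)+mY,
\]
where $X\ge0$ and $Y\in[0,n]$ are random variables with $\P(X>x)\le3e^{-x}$ for $x\ge0$ and $\P(Y>y)\le\log(en/y)e^{-h(y)}$ for $1\le y\le n$.
\item For every $\D$ and $\xi>0$ there is $n_0$, not depending on $h$, such that
\[
\Reg_n(\D)\le(C(\D)+\xi)H_n+\omega(n)\log n\qquad\text{for all }n\ge n_0.
\]
\end{enumerate}
\end{Thm}
\noindent
The proofs are given in Section~\ref{outline}. Suitable profiles yield the price of the usual adversarial guarantees.

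\begin{Thm}\label{table}
Let $\alpha\in[1/2,1)$ and $\beta>0$. Under each requirement below, the optimal stochastic regret is $(\kappa\,C(\D)+o(1))\log^2n$, where $\kappa$ is the corresponding entry.
\begin{center}
\begin{tabular}{lcc}
\toprule
Requirement against adaptive adversaries & Unknown horizon & Known horizon\\
\midrule
$\E[R_n]\le n^{\alpha+o(1)}$ & $(1-\alpha)/2$ & $(1-\alpha)^2/2$\\
$\P(R_n>n^{\alpha+o(1)})\le n^{-\beta}$ for large $n$ & $\beta/(2\alpha)$ & $\beta(1-\alpha)$\\
\bottomrule
\end{tabular}
\end{center}
That is, no policy meeting the requirement does better on any $\D$, and Algorithm~\ref{alg} meets it and attains this value on every $\D$. Its adversarial bound is $\mathcal{O}(v_n+mn^\alpha)$ in the first row and $\mathcal{O}(v_n\log n+mn^\alpha)$ in the second.
\end{Thm}
\noindent
The proof is in Appendix~\ref{ptable}. For $\alpha=1/2$, the first row gives $\E[R_n]=\mathcal{O}(\sqrt{nmd\log(ed/m)})$ with $\kappa=1/4$ or $\kappa=1/8$. This is within a factor $\sqrt{\log(ed/m)}$ of the worst-case lower bound of \citet{abl}.

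\subsection{$m$-Sets and Matroids}
For an arm with $\Delta_i>0$, define
\[
\psi_i(\theta)=\min_{P}\Big\{\KL(\D_i\|P)+\theta\big(\E_{x\sim P}[x]-\nu_i+\Delta_i\big)\Big\},\qquad I_i=\Area(\psi_i)\in(0,\infty],
\]
where $P$ ranges over the laws on $[0,1]$.

\begin{Thm}\label{matroid}
For every action set, $I_i\ge4\Delta_i^2$ and $C(\D)\le\sum_{i:\Delta_i>0}m/(4\Delta_i)$. If $\A$ is the set of bases of a matroid, and in particular for $m$-sets, then
\[
C(\D)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i},
\]
with equality when the arms are independent.
\end{Thm}
\noindent
The proof is in Appendix~\ref{pmatroid}.

\begin{Rema}
The height $\sup_\theta\psi_i(\theta)$ is the divergence in the classical stochastic bound \citep{ht}. Taking $\mathrm{d}P=(1-\theta(x-\nu_i))\dd\D_i$ for an upper bound, and $e^{\varphi(x)}=1+\theta(x-\nu_i)$ in Eq.~\eqref{dv} for a lower bound, gives
\[
\psi_i(\theta)=\theta\Delta_i-\theta^2\operatorname{Var}(\D_i)/2+\mathcal{O}(\theta^3).
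\]
So for a fixed nondegenerate $\D_i$ and $\Delta_i\to0$, we have $I_i\sim\Delta_i^2/\operatorname{Var}(\D_i)$, which is twice the height. In general the two are not comparable. If the loss of arm $i$ is always $1$ and $\Delta_i=1-q$, then $\psi_i(\theta)=1+\log\theta-q\theta$ for $\theta\ge1$. The height is then $\log(1/q)$, while $I_i\ge\frac12\log^2(1/q)$.
\end{Rema}

\begin{Rema}
Outside Lemma~\ref{base} and Theorem~\ref{matroid}, we use only that the observation is a continuous function of $\ell_t$ that reveals the incurred loss. Theorem~\ref{main} and the table of Theorem~\ref{table} therefore also hold under full-bandit feedback, with $Q^b$ the law of $\agp{b,\ell}$. The base policy can then treat the $K$ actions as separate arms, which replaces $v_n$ by $m\sqrt{nK\log(eK)}$.
\end{Rema}

\section{Proof Outline}\label{outline}
We state the main lemmas and derive Theorems~\ref{lower} and~\ref{upper} from them. All lemmas are proved in the appendix.

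\subsection{The Two Sides of the Area}
If the area is too small, a drift makes $a$ beat the optimal actions while revealing little information.

\begin{Lem}\label{drift}
If $\Area(\psi_{a,r})<1$, then there are $W$ and $Q_0=\D,Q_1,\ldots,Q_{W-1}\in\Q$ such that
\[
\frac1W\sum_{i=0}^{W-1}\E_{Q_i}\agp{a,\ell}<\mu_\star
\qquad\text{and}\qquad
\sum_{i=1}^{W-1}\frac1i\sum_{b\notin\A_\star}r_b\KL(\D^b\|Q_i^b)<1.
\]
\end{Lem}
\noindent
If all the areas are large enough, a plan can rule out every drift.

\begin{Lem}\label{dual}
For every $\D$ and $\xi>0$, there is a plan with $B=\A_\star$, cost at most $C(\D)+\xi$, and $V_a>0$ for all $a\notin B$.
\end{Lem}
\noindent
Both proofs are in Appendix~\ref{facts}.

\subsection{Proof for Theorem~\ref{lower}}
Suppose that the conclusion fails. Let $N_b=\sum_{s\le n}\P_\D(A_s=b)$ under $\pi_n$. Pass to a subsequence along which $N_b/H_n$ converges for each $b\notin\A_\star$ and $\lim\Reg_n(\D)/H_n<C(\D)$. Choose rates $r_b>\lim N_b/H_n$ with $\sum_br_b\Delta(b)<C(\D)$. Then some $a\notin\A_\star$ has $\Area(\psi_{a,r})<1$.

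Take $Q_0,\ldots,Q_{W-1}$ from Lemma~\ref{drift}, and write the average in that lemma as $\mu_\star-4\varepsilon$. The numbers $k_{b,i}=\KL(\D^b\|Q_i^b)$ are finite, and they vanish if $i=0$ or $b\in\A_\star$. Fix $b_0\in\A_\star$.

For an integer $t\in[H_n^3,n]$, let $\P_t$ be the law of the game in which $\ell_1,\ldots,\ell_t$ are independent and $\ell_s\sim Q_{i(s,t)}$, where $i(s,t)=\lceil Ws/t\rceil-1$. Let $E_t$ be the event that at most $\sqrt t$ of the first $t$ actions lie outside $\A_\star$. Markov's inequality gives $\P_\D(E_t)=1-o(1)$ uniformly in $t$. We claim that, also uniformly,
\begin{equation}\label{rare}
\P_t(E_t)=\mathcal{O}(e^{-h_n(t)}).
\end{equation}
Under $\P_t$, the sum $M_1=\sum_{s\le t}\agp{b_0-a,\ell_s}$ has mean $4\varepsilon t+\mathcal{O}(1)$. Since each $Q_i$ is in $\Q$, the terms of $M_2=\sum_{s\le t}\mathbf{1}\{A_s\in\A_\star\}\agp{A_s-b_0,\ell_s}$ are martingale differences. By the Azuma--Hoeffding inequality, $M_1\ge3\varepsilon t$ and $M_2\ge-\varepsilon t$ except with probability $e^{-\Omega(t)}=\mathcal{O}(e^{-h_n(t)})$. Together with $E_t$, these bounds give $R_t\ge2\varepsilon t-m\sqrt t\ge\varepsilon t$ for large $n$. This proves Eq.~\eqref{rare} under (T).

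Under (E), let the adversary follow $\P_t$ until more than $\sqrt t$ actions outside $\A_\star$ have been played, and give zero losses afterwards. Write
\[
R_t=\sum_{s\le t}\agp{A_s-b_0,\ell_s}+\max_{a'\in\A}\sum_{s\le t}\agp{b_0-a',\ell_s}.
\]
The first term has expectation at least $-m(\sqrt t+1)$. The second is nonnegative, and it is at least $M_1$ on $E_t$, where the two games coincide. Hence
\[
cte^{-h_n(t)}\ge3\varepsilon t\big(\P_t(E_t)-e^{-\Omega(t)}\big)-2m\sqrt t.
\]
Since $t^{-1/2}\le e^{-h_n(t)}$, Eq.~\eqref{rare} follows.

Apply the chain rule to the laws of the observed history, and then the data-processing inequality. This gives
\[
\sum_{s\le t}\sum_{b\notin\A_\star}\P_\D(A_s=b)\,k_{b,i(s,t)}
\ge\P_\D(E_t)\log\frac1{\P_t(E_t)}-\log2
\ge(1-o(1))h_n(t)-\mathcal{O}(1).
\]
Divide by $t$ and sum over $t\in[H_n^3,n]$. The right side sums to at least $(1-o(1))H_n$, because $\log n=o(H_n)$ and the omitted part of $H_n$ is $\mathcal{O}(\log^2H_n)$. On the left, fix $s$ and $i\ge1$. The condition $i(s,t)=i$ means $Ws/(i+1)\le t<Ws/i$, so the corresponding weights $1/t$ sum to at most $\log(1+1/i)+H_n^{-3}$. Therefore
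\[
(1-o(1))H_n\le\sum_{b\notin\A_\star}N_b\sum_{i=1}^{W-1}k_{b,i}\left(\frac1i+H_n^{-3}\right).
\]
Dividing by $H_n$ and taking the limit gives $1\le\sum_br_b\sum_ik_{b,i}/i<1$, a contradiction.\qed

\subsection{Proof for Theorem~\ref{upper}: the Adversarial Setting}
For an epoch with a plan, let $U(\tau)=\min_{a\notin B}\sum_{t\le\tau}\agp{a-b_0,\ell_t}$. Call the epoch \emph{faulty} if either of the following happens:
\begin{itemize}
\item a check passes at a time $\tau$ although $U(\tau)<\tau/\sigma$;
\item a cell $J$ passes although $\sum_{t\in J}\agp{a-b_0,\ell_t}<2|J|/\sigma$ for some $a\notin B$.
\end{itemize}
The next three lemmas hold against every adaptive adversary and are proved in Appendix~\ref{advapp}.

\begin{Lem}\label{fault}
Epoch $j$ is faulty with probability at most $\frac14e^{-h(T_{j+2})}$.
\end{Lem}

\begin{Lem}\label{leader}
If round $t$ does not lie in a faulty epoch, then the set $\mathcal{S}$ used in round $t$ contains a minimizer of $\sum_{s\le t}\agp{a,\ell_s}$ over $a\in\A$.
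\end{Lem}

\begin{Lem}\label{base}
Consider the first or the second segment of phase $k$, cut off at time $n$. On the rounds of this segment that are not probes, the regret against the best action in $\mathcal{S}$ is at most $4v_{2^k}(1+\Xi)$, where $\Xi\ge0$ and $\E[e^\Xi]\le2$.
\end{Lem}

Let $Y$ be the last round up to $n$ that lies in a faulty epoch, or $0$ if there is none. At most $2+\log_2(n/y)$ epochs meet $(y,n]$, so Lemma~\ref{fault} gives the stated tail bound for $Y$.

Cut the segments off at $n$. For each segment $I$, let $a_I$ minimize the cumulative loss from round $1$ to the end of $I$. Induction on the number of segments, which is the be-the-leader argument of \citet{kv}, gives
\[
\sum_I\sum_{t\in I}\agp{a_I,\ell_t}\le\min_{a\in\A}\sum_{t\le n}\agp{a,\ell_t}.
\]
It therefore suffices to add up the regrets against $a_I$ on $I$. The segments ending by time $Y$ contribute at most $mY$. On the others, Lemma~\ref{leader} lets us take $a_I\in\mathcal{S}$, so Lemma~\ref{base} applies. Since $\sum_{k:2^k\le n}2v_{2^k}\le7v_n$, we obtain
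\[
R_n\le mY+mN+28v_n(1+\bar\Xi).
\]
Here $N$ is the number of probes, and $\bar\Xi$ is a weighted average of the variables $\Xi$ with deterministic weights, taking $\Xi=0$ for a missing segment. By convexity $\E[e^{\bar\Xi}]\le2$. Round $t$ is a probe with conditional probability at most $t^{-1/2}$, so $\E[e^N]\le e^{4\sqrt n}$. As $m\sqrt n\le v_n$, the claimed bound holds with $X=\bar\Xi\vee(N-4\sqrt n)$.

For $h$-safety, take $y=\varepsilon n/(2m)$ and $x=n^{1/3}$. Since $T_{j+1}/T_j\to\infty$, for large $n$ at most two epochs meet $(y,n]$, and both have $T_{j+2}>n$. Thus $\P(R_n\ge\varepsilon n)\le\frac12e^{-h(n)}+3e^{-n^{1/3}}\le e^{-h(n)}$ for large $n$.\qed

\subsection{Proof for Theorem~\ref{upper}: the Stochastic Setting}
Charge to epoch $j$ the gaps $\Delta(A_t)$ of its base rounds and of the probes of its watch and audits.

\begin{Lem}\label{charge}
Under $\D$, the expected charge of epoch $j$ is at most $(C(\D)+o(1))\Lambda_ju_j^3\log2$ as $j\to\infty$, uniformly in $h$.
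\end{Lem}
\noindent
The proof is in Appendix~\ref{stoapp}. Let $n$ lie in epoch $p$. Only epochs $j\le p+1$ are charged for rounds up to $n$. Since $h$ and $u$ are nondecreasing,
\[
h(T_{j+2})\,u_j^3\log2\le\sum_{T_{j+2}\le t<T_{j+3}}\frac{h(t)}t.
\]
These terms sum to at most $H_n$ over $j\le p-3$. Each of the other four is $\mathcal{O}(u(n)^3\log n)$, because $T_{p+3}\le n^8$ and $u_{p+1}\le2u(n)$. Also $\sum_{j\le p+1}u_j^4\le u_{p+1}\log_2T_{p+2}=\mathcal{O}(u(n)\log n)$.

The pilot costs $\mathcal{O}(u(n)^3\log n)$. The rounds before $T_1$ and any fixed number of initial epochs cost $\mathcal{O}(1)$. Hence
\[
\Reg_n(\D)\le(C(\D)+\xi)H_n+\mathcal{O}(u(n)^3\log n),
\]
with a constant that does not depend on $h$. Since $u(n)^4\le\omega(n)$ for large $n$, the proof is complete.\qed

\section{Concluding Remarks}
We have found the optimal stochastic regret of semi-bandit policies that control their realized adversarial regret, on every instance and at every vanishing failure probability down to polynomially small ones. Knowing $\D$ in advance does not lower it. To first order, the whole cost comes from verifying that the losses have not drifted.

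The stochastic guarantee is asymptotic. We give no rate for the $o(1)$ term, and Algorithm~\ref{alg} starts exploiting very late and enumerates actions and plans, so it is not a practical method. It remains open whether a simple FTPL policy attains the constant of Theorem~\ref{matroid} on $m$-sets with good finite-time bounds. Another question is the exact trade-off when $h$ grows like a power of $t$, where our averaging over time scales is no longer expected to be tight.

\appendix

\section{Proof for Theorem~\ref{table}}\label{ptable}
\paragraph{Lower bounds}
Fix $\alpha'\in(\alpha,1)$. An adversary can make $R_n=R_t$ by giving zero losses after round $t$, so a guarantee at time $n$ also applies at all earlier times.

In the first row, (E) holds with $h(t)=(1-\alpha')\log t$ if the horizon is unknown. If it is known, then $\E[R_t]\le mt\wedge\mathcal{O}(n^{\alpha'})$, so (E) holds with $h_n(t)=(\log t-\alpha'\log n)^+$.

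In the second row with an unknown horizon, apply the guarantee at time $\lceil t^{1/\alpha'}\rceil$, where its threshold is $o(t)$. This gives (T) with $h(t)=(\beta/\alpha')\log t$. With a known horizon, (T) holds with $h_n(t)=\beta\log n\cdot\mathbf{1}\{t\ge n^{\alpha'}\}$.

In each case $H_n/\log^2n$ tends to the table entry with $\alpha'$ in place of $\alpha$. Apply Theorem~\ref{lower} and let $\alpha'\downarrow\alpha$.

\paragraph{Upper bounds}
Apply Theorem~\ref{upper} with $\omega(n)=\sqrt{\log n}$. For the first row, use
\[
h(t)=(1-\alpha)\log t\qquad\text{or}\qquad h_n(t)=(\log(t/y_n))^+,\quad y_n=1\vee\frac{n^\alpha}{\log^2(en)}.
\]
In both cases $\E[Y]\le1+\int_1^n\log(en/y)e^{-h(y)}\dd y=\mathcal{O}(n^\alpha)$. For the second row, use
\[
h(t)=\frac\beta\alpha\log t+2\log\log(et)\qquad\text{or}\qquad h_n(t)=\log\big(2n^\beta\log(en)\big)\mathbf{1}\{t\ge n^\alpha\},\quad n\ge2.
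\]
For large $n$, each of the events $Y>n^\alpha$ and $X>\log(6n^\beta)$ then has probability at most $n^{-\beta}/2$. All four functions are profiles for some $G=G(\alpha,\beta)$, and $H_n/\log^2n$ tends to the table entry.\qed

\section{Important Facts}\label{facts}
For laws $P,Q$ on a compact metric space, the Donsker--Varadhan formula \citep[Lemma~1.4.3]{de} states that $\KL(P\|Q)=\sup_\varphi\{\E_P[\varphi]-\log\E_Q[e^\varphi]\}$, where $\varphi$ ranges over continuous functions. Optimizing over constant shifts of $\varphi$ shows that this is equivalent to
\begin{equation}\label{dv}
\KL(P\|Q)=\sup_\varphi\big\{\E_P[\varphi]-\E_Q[e^\varphi-1]\big\}.
\end{equation}
In particular, $Q\mapsto\KL(\D^b\|Q^b)$ is weakly lower semicontinuous. As $\Q$ is weakly compact, the minimum defining $\psi_{a,r}$ is attained.

\begin{Lem}\label{shape}
The function $\psi=\psi_{a,r}$ is concave and $m$-Lipschitz, with $\psi(0)=0$. There is $\theta_\star\in(0,\infty]$ such that $\psi>0$ on $(0,\theta_\star)$ and $\psi<0$ on $(\theta_\star,\infty)$. If $\theta_\star=\infty$, the area is infinite. The area is nondecreasing and positively homogeneous of degree one in $r$, and $C(\D)<\infty$.
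\end{Lem}
\begin{proof}
The function is an infimum of affine functions with slopes in $[-m,m]$, and $Q=\D$ gives $\psi(0)=0$. If $Q$ lowers the mean loss of $a$ by $y$, Pinsker's inequality gives $\KL(\D^a\|Q^a)\ge2y^2/m^2$. Minimizing over $y$ yields $\psi(\theta)\ge\theta\Delta(a)-\theta^2m^2/(8r_a)$. So $\psi$ is positive near zero, and concavity gives the sign pattern. A positive concave function on $(0,\infty)$ is nondecreasing, so its area is infinite. Monotonicity in $r$ is clear, and homogeneity follows from $\psi_{a,cr}(\theta)=c\,\psi_{a,r}(\theta/c)$. Large rates are therefore feasible in Eq.~\eqref{C}.
\end{proof}

\subsection{Proof for Lemma~\ref{drift}}
\begin{proof}
Write $\psi=\psi_{a,r}$. By Lemma~\ref{shape}, $\theta_\star$ is finite. Choose $\lambda$ slightly larger than $\theta_\star$, so that $\psi(\lambda)<0$ and $\Area(\psi)-\psi(\lambda)<1$. Let $\theta_i=i\lambda/W$, let $Q_i$ attain $\psi(\theta_i)$ with $Q_0=\D$, and put $g_i=\E_{Q_i}\agp{a,\ell}-\mu_\star$. Then $\psi(\theta)\le\psi(\theta_i)+g_i(\theta-\theta_i)$ for all $\theta$, so for $1\le i<W$,
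\[
\psi(\theta_{i+1})-\psi(\theta_i)\le\frac\lambda Wg_i\le\psi(\theta_i)-\psi(\theta_{i-1}).
\]
Summing shows that $\frac\lambda W\sum_{i=1}^{W-1}g_i\to\psi(\lambda)<0$ as $W\to\infty$. Since $g_0\le m$, the first claim holds for large $W$. The sum in the second claim equals
\[
\sum_{i=1}^{W-1}\frac{\psi(\theta_i)-\theta_ig_i}{i}
=\frac\lambda W\sum_{i=1}^{W-1}\frac{\psi(\theta_i)}{\theta_i}-\frac\lambda W\sum_{i=1}^{W-1}g_i.
\]
The first term is at most $\Area(\psi)$, because $\psi(\theta)/\theta$ is nonincreasing. The whole expression is thus at most $\Area(\psi)-\psi(\lambda)+o(1)$, which is below $1$ for large $W$.
\end{proof}

\subsection{Proof for Lemma~\ref{dual}}
\begin{proof}
By Lemma~\ref{shape}, there are rational rates $(r_b)_{b\notin\A_\star}$ with cost at most $C(\D)+\xi$ and all areas strictly larger than $1$. Fix $b_0\in\A_\star$ and $a\notin\A_\star$, and write $g(x)=\agp{a-b_0,x}$. Choose a rational $\lambda=\lambda_a>0$ with $\int_0^\lambda\psi_{a,r}(\theta)\dd\theta/\theta>1$.

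We first remove the constraint $Q\in\Q$. Give every optimal action the rate $r_b=M$, an integer, and let
\[
\psi^M(\theta)=\min_Q\left\{\sum_{b\in\A}r_b\KL(\D^b\|Q^b)+\theta\,\E_Q[g]\right\},
\]
where $Q$ ranges over all laws on $[0,1]^d$. This is nondecreasing in $M$, is at most $\psi_{a,r}(\theta)$, and has absolute value at most $m\theta$. A minimizer satisfies $\KL(\D^b\|Q^b)\le2m\theta/M$ for $b\in\A_\star$. By lower semicontinuity, any weak limit point of the minimizers lies in $\Q$ and has objective value at most $\lim_M\psi^M(\theta)$. Hence $\psi^M\uparrow\psi_{a,r}$. By dominated convergence, we can fix one $M$ such that, for every $a$,
\[
\int_0^1\frac{\psi^M(\lambda s)}s\dd s>1.
\]

Next we dualize. Substitute Eq.~\eqref{dv} for each divergence. The resulting expression is continuous and affine in $Q$, which ranges over a compact convex set, and continuous and concave in $\varphi=(\varphi_b)_{b\in\A}$. The minimax theorem of \citet{sion} therefore lets us exchange the minimum and the supremum. An affine function of $Q$ is minimized at a point mass, so $\psi^M(\lambda s)/s=\sup_\varphi\Gamma(s,\varphi)$, where
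\begin{equation}\label{gamma}
\Gamma(s,\varphi)=\frac1s\sum_br_b\E_\D[\varphi_b(b\odot\ell)]
+\min_{x\in[0,1]^d}\left\{\lambda g(x)-\frac1s\sum_br_b\big(e^{\varphi_b(b\odot x)}-1\big)\right\}.
\end{equation}
By the Weierstrass theorem, the supremum may be restricted to tuples of rational polynomials. Enumerate these as $\varphi^1=0,\varphi^2,\ldots$, and let $\Gamma_L(s)=\max_{l\le L}\Gamma(s,\varphi^l)$. Then $|\Gamma_L|\le\lambda m$ and $\Gamma_L(s)\uparrow\psi^M(\lambda s)/s$. So for large $L$ and small rational $s_0>0$, both common to all $a$,
\begin{equation}\label{strict}
\int_{s_0}^1\Gamma_L(s)\dd s-\lambda ms_0>1.
\end{equation}

Finally we discretize. Take $W$ with $Ws_0$ an integer. On $(0,s_0]$ set $\varphi_{a,b}=0$ and $c_a=-m$. On each later grid interval, use a tuple $\varphi^l$ that attains $\Gamma_L$ at the right endpoint. Choose $c_a$ rational so that $\lambda c_a$ lies below, and within $1/W$ of, the minimum of the expression in braces in Eq.~\eqref{gamma} over $x$ and over $s$ in the closed interval. Then Eq.~\eqref{valid} holds. Only $L$ tuples are involved, so by uniform continuity on $[s_0,1]\times[0,1]^d$, the quantity $1+\lambda V_a$ converges to the left side of Eq.~\eqref{strict} as $W\to\infty$. Thus $V_a>0$ for all $a$ once $W$ is large.
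\end{proof}

\subsection{Proof for Theorem~\ref{matroid}}\label{pmatroid}
\begin{proof}
Pinsker's inequality gives $\psi_i(\theta)\ge\theta\Delta_i-\theta^2/8$, and hence $I_i\ge4\Delta_i^2$. For each arm with $\Delta_i>0$, fix an action $a^i\ni i$ with $\Delta(a^i)=\Delta_i$.

Given $n_i>0$ and $\xi>0$, let $r_b=\xi+\sum_{i:a^i=b}n_i$. The cost of $r$ tends to $\sum_in_i\Delta_i$ as $\xi\to0$. Any $Q\in\Q$ has the same marginal as $\D$ on each arm with $\Delta_i=0$. For the other arms, data processing gives $\KL(\D^{a^i}\|Q^{a^i})\ge\KL(\D_i\|Q_i)$, where $Q_i$ now denotes the $i$-th marginal. Therefore
\begin{equation}\label{split}
\psi_{a,r}(\theta)\ge\theta\Delta(a)+\sum_{i\in a:\,\Delta_i>0}\big(n_i\psi_i(\theta/n_i)-\theta\Delta_i\big).
\end{equation}
Take $n_i=m/(4\Delta_i^2)$. Since $\Delta_i\le\Delta(a)$ for $i\in a$, the right side is at least $\theta\Delta(a)-\theta^2\Delta(a)^2/2$, which has area $1$. This proves the general bound.

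Now let $\A$ be the set of bases of a matroid, and fix $b_0\in\A_\star$. By \citet{brualdi}, for each basis $a$ there is a bijection $f:a\setminus b_0\to b_0\setminus a$ such that replacing $f(i)$ by $i$ in $b_0$ gives a basis. That basis contains $i$ and has gap $\nu_i-\nu_{f(i)}$, so
\begin{equation}\label{exchange}
\Delta(a)=\sum_{i\in a\setminus b_0}(\nu_i-\nu_{f(i)})\ge\sum_{i\in a}\Delta_i.
\end{equation}
Take any $n_i>1/I_i$. If the sum in Eq.~\eqref{split} is empty, the area of $\psi_{a,r}$ is infinite. Otherwise, by Eq.~\eqref{exchange}, $\psi_{a,r}$ dominates the sum of the concave functions $n_i\psi_i(\theta/n_i)$, each of which has area $n_iI_i>1$. Choose the one whose positive zero, possibly infinite, is smallest. Up to that zero all the others are nonnegative, so the sum has area larger than $1$. Letting $n_i\downarrow1/I_i$ gives $C(\D)\le\sum_i\Delta_i/I_i$.

Conversely, let the arms be independent and let $r$ be feasible in Eq.~\eqref{C}. For $\Delta_i>0$, put $n_i=\sum_{b\ni i}r_b$. Replacing the $i$-th factor of $\D$ by any law gives an element of $\Q$, so $\psi_{a^i,r}(\theta)\le n_i\psi_i(\theta/n_i)$. Hence $n_iI_i\ge1$, and Eq.~\eqref{exchange} gives $\sum_br_b\Delta(b)\ge\sum_in_i\Delta_i\ge\sum_i\Delta_i/I_i$.
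\end{proof}

\section{Adversarial Setting}\label{advapp}
Inequalities below that need $u$ to be large in terms of $K$ and $m$ hold by the choice of $T_1$. In each round, we condition on the past and on $\ell_t$.

\subsection{Proof for Lemma~\ref{fault}}
\begin{proof}
Condition on the history before the warm-up, which fixes the plan. Fix $a\notin B$ and a check time $\tau$, and let $X_t$ be the contribution of round $t$ to $S_a(\tau)$. By Eq.~\eqref{valid} with $s=t/\tau$, the conditional expectation of $e^{X_t}$ is
\[
1+\frac\Lambda t\sum_br_b\left(e^{\varphi_{a,b}(t/\tau,b\odot\ell_t)}-1\right)
\le\exp\left(\frac{\Lambda\lambda_a}\tau\big(\agp{a-b_0,\ell_t}-c_a(t/\tau)\big)\right).
\]
This includes the rounds $t\le\tau/W$, in which $X_t=0$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-\Lambda}$,
\[
S_a(\tau)\le\Lambda+\frac{\Lambda\lambda_a}\tau\sum_{t\le\tau}\big(\agp{a-b_0,\ell_t}-c_a(t/\tau)\big),
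\]
which says that $Z_a(\tau)\le\sum_{t\le\tau}\agp{a-b_0,\ell_t}$. The checks therefore cause a fault with probability at most $Ku^4e^{-\Lambda}$.

Now condition on the history at the start of a cell $J$ of level $z$. By Lemma~\ref{conc}, every $\hat\mu_b$ is within $1/(2\sigma)$ of $|J|^{-1}\sum_{t\in J}\agp{b,\ell_t}$, except with probability
\begin{equation}\label{cell}
2K\exp\left(-\frac{N_z}{16m^2\sigma^2}\right)\le2Ke^{-\Lambda2^z}.
\end{equation}
When these estimates are accurate, the cell causes no fault. An audit has at most $u2^z$ cells of level $z$, so it causes a fault with probability at most $\sum_z2Ku2^ze^{-\Lambda2^z}\le4Kue^{-\Lambda}$. There are at most $u^4+1$ audits. The total is at most $9Ku^5e^{-u}e^{-h(T_{j+2})}\le\frac14e^{-h(T_{j+2})}$.
\end{proof}

\subsection{Proof for Lemma~\ref{leader}}
\begin{proof}
We may assume that $\mathcal{S}=B\ne\A$. An audit of $I$ has at most one failed cell per level, so its failed cells have total length at most $2|I|/u$. If it ends without an alarm in an epoch that is not faulty, then for all $a\notin B$,
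\begin{equation}\label{gain}
\sum_{t\in I}\agp{a-b_0,\ell_t}\ge\frac2\sigma\left(1-\frac2u\right)|I|-\frac{2m}u|I|\ge\frac{|I|}\sigma.
\end{equation}
Let $\tau_0=T_j-1$, and let $\tau_1<\tau_2<\cdots$ be the last rounds of the blocks. Note that $\tau_i-\tau_{i-1}\le2\tau_{i-1}/u$. We show by induction that $U(\tau_i)\ge\tau_i/(2\sigma)$ if no alarm has been raised by the end of round $\tau_i$.

For $i=0$, the audit of the warm-up gives $U(\tau_0)\ge(1-1/u)T_j/\sigma-mT_j/u\ge\tau_0/(2\sigma)$. If the check at $\tau_{i-1}$ passes, then $U(\tau_i)\ge(1/\sigma-2m/u)\tau_{i-1}\ge\tau_i/(2\sigma)$. If it fails, block $i$ is audited, and Eq.~\eqref{gain} completes the induction step.

If $B$ is used in a round $t$ of block $i$, no alarm was raised by time $\tau_{i-1}$. So $U(t)\ge(1/(2\sigma)-2m/u)\tau_{i-1}\ge0$, and $b_0$ is at least as good as every action outside $B$.
\end{proof}

\subsection{Proof for Lemma~\ref{base}}
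\begin{proof}
This is the argument of \citet{neu}. Let $T=2^k$ and $L=\log(ed/m)$. All sums over $t$ run over the base rounds of the segment. The range of $F$ on $\operatorname{conv}(\mathcal{S})$ lies in $[-mL,0]$. For nonnegative estimates, the standard mirror descent bound \citep[Chapters~28 and~30]{ls} then gives, for all $a\in\mathcal{S}$,
\[
\sum_t\agp{w_t-a,\hat\ell_t}\le\frac{mL}\gamma+\frac\gamma2\sum_{t,i}w_{t,i}\hat\ell_{t,i}^2.
\]
Let $M_i=\sum_t(\hat\ell_{t,i}-\ell_{t,i})$. Since $w_{t,i}\hat\ell_{t,i}\le1$ and $\agp{A_t,\ell_t}=\sum_i(w_{t,i}+\gamma)\hat\ell_{t,i}$, we get
\[
\sum_t\agp{A_t-a,\ell_t}\le\frac{mL}\gamma+\frac{3\gamma}2\left(dT+\sum_{i=1}^dM_i\right)+\sum_{i\in a}M_i.
\]
If $w_{t,i}>0$ and $y=\gamma A_{t,i}\ell_{t,i}/w_{t,i}$, then $\gamma\hat\ell_{t,i}\le y/(1+y)\le\log(1+y)$. So, given also the outcome of the lottery, $e^{\gamma\hat\ell_{t,i}}$ has conditional mean at most $1+\gamma\ell_{t,i}$. The same is trivially true if $w_{t,i}=0$. Hence $\E[e^{\gamma M_i}]\le1$, and $\Xi=\big(\log(d^{-1}\sum_ie^{\gamma M_i})\big)^+$ satisfies $\E[e^\Xi]\le2$.

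By Jensen's inequality, $\gamma\sum_iM_i\le d\,\Xi$, and for nonempty $a$,
\[
\gamma\sum_{i\in a}M_i\le|a|\big(\Xi+\log(d/|a|)\big)\le m\Xi+mL.
\]
As $mL/\gamma=\gamma dT=v_T$, the regret is at most $\frac72v_T+(\frac32d+v_T)\Xi$. If $d\le mT$, then $d\le v_T$ and the claim follows. Otherwise the regret is at most $mT\le v_T$.
\end{proof}

\section{Stochastic Setting}\label{stoapp}
\subsection{Proof for Lemma~\ref{charge}}
\begin{proof}
Here we apply Lemma~\ref{conc} without conditioning on $\ell_t$, so the conditional means are expectations under $\D$. Take $j$ so large that every positive gap $\Delta(a)$ exceeds $4/\sigma$, and that $\sigma\ge m$. No threshold on $j$ in this proof depends on $h$.

\emph{The selected plan.} We have $u(t)\ge u/2$ for $t\ge\sqrt{T_j}$. So before the warm-up, the pilot's request probabilities for each action sum to at least $u^3\log(T_j)/32$. By Lemma~\ref{conc}, its estimate for a function bounded by $\sigma$ errs by more than $1/u$ with probability at most
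\[
2\exp\left(-\frac{u\log T_j}{128\sigma^2}\right)\le T_j^{-5}.
\]
The selection uses at most $K+K^2\sigma^2\le T_j$ such estimates. Let $\mathcal{G}$ be the event that all of them are accurate to $1/u$. Then $\P(\mathcal{G}^c)\le T_j^{-4}\le T_{j+1}^{-2}$.

On $\mathcal{G}$ we have $\{b:\hat\Delta(b)\le1/\sigma\}=\A_\star$. For every plan of size at most $\sigma$, the error in its cost is at most $2K\sigma/u=o(1)$, and the error in each margin is at most $K\sigma^2\log(\sigma)/u\le1/\sigma$. Each fixed plan from Lemma~\ref{dual} is thus among the candidates for all large $j$. Consequently, on $\mathcal{G}$, the selected plan has $B=\A_\star$, cost at most $C(\D)+o(1)$, and all margins at least $3/\sigma$. Until the last step, we condition on a history before the warm-up that lies in $\mathcal{G}$.

\emph{The watch.} Its expected charge is the cost of the plan times $\Lambda\sum_{T_j/u\le t<T_{j+1}}1/t$. This is at most $(C(\D)+o(1))\Lambda u^3\log2$.

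\emph{The checks.} The mean of $Z_a(\tau)/\tau$ is a Riemann sum for $V_a$ with error $K\sigma^{\mathcal{O}(1)}/\tau$, so it is at least $2/\sigma$. Since $1/\lambda_a\le\sigma$, a failure requires some $S_a(\tau)$ to deviate from its mean by at least $\Lambda/\sigma^2$. The terms of $S_a(\tau)$ are bounded by $\sigma$, and their conditional probabilities of being nonzero sum to at most $K\sigma^2\Lambda$. By Lemma~\ref{conc} and $\Lambda\ge u$, a check fails with probability at most
\[
2K\exp\left(-\frac{\Lambda}{4K\sigma^8}\right)\le u^{-4}.
\]
Including the warm-up, the expected number of audits is therefore at most $2$.

\emph{The audits.} The gaps exceed $4/\sigma$, so Eq.~\eqref{cell} bounds the conditional probability that a cell of level $z$ fails. An audit thus has a failure at level $z$ with probability at most $q_z=2Ku2^ze^{-u2^z}$. Once it reaches level $z$, it makes at most $u2^z\cdot KN_z=Ku^2\Lambda4^z$ probes at that level in expectation. Its expected number of probes is at most
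\[
Ku^2\Lambda\left(1+\sum_{z\ge0}4^{z+1}q_z\right)\le2Ku^2\Lambda.
\]
The audits are therefore charged $\mathcal{O}(u^2\Lambda)=o(u^3\Lambda)$ in total. An alarm requires a failure at the first level with $2^z\ge\log T_{j+1}$, where $q_z\le e^{-2\cdot2^z}\le T_{j+1}^{-2}$. So the alarm has probability at most $2T_{j+1}^{-2}$.

\emph{The base rounds and the exceptional events.} On $\mathcal{G}$ and without an alarm, the base policy plays only actions in $\A_\star$ and is charged nothing. The charge of the epoch never exceeds $mT_{j+1}$, so $\mathcal{G}^c$ and the alarm together add at most $3m/T_{j+1}$. Summing the contributions proves the lemma.
\end{proof}

\section{Auxiliary Lemma}
\begin{Lem}\label{conc}
Let $(X_t)$ be a finite sequence adapted to a filtration $(\mathcal{F}_t)$. Suppose that $|X_t|\le c$ and $\sum_t\P(X_t\ne0\mid\mathcal{F}_{t-1})\le N$ almost surely. Then for $0<\zeta\le c$,
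\[
\P\left(\Big|\sum_t\big(X_t-\E[X_t\mid\mathcal{F}_{t-1}]\big)\Big|\ge\zeta N\right)\le2\exp\left(-\frac{N\zeta^2}{4c^2}\right).
\]
\end{Lem}
\begin{proof}
For $|\theta|\le1/c$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
\[
\E[e^{\theta X_t}\mid\mathcal{F}_{t-1}]\le\exp\Big(\theta\,\E[X_t\mid\mathcal{F}_{t-1}]+\theta^2c^2\,\P(X_t\ne0\mid\mathcal{F}_{t-1})\Big).
\]
So the centered sum has moment generating function at most $e^{\theta^2c^2N}$. Apply Markov's inequality with $\theta=\pm\zeta/(2c^2)$.
\end{proof}

\end{document}
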